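# An Accelerated Coordinate Gradient Method Attaining the Separable Rate for Non-separable Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Accelerated coordinate descent outperforms full-gradient methods because its rate depends on the coordinate Lipschitz constants of the smooth part $f$. Their average $\bar L$ can be $n$ times smaller than the global Lipschitz constant. The classical guarantees require the nonsmooth part $g$ to be separable. We show that, in terms of the number of partial derivatives of $f$, dropping separability costs at most an additive term that does not grow polynomially with the accuracy. For an unknown convex quadratic $f$ and *any* known proper closed convex $g$, we find an $\varepsilon$-minimizer of $f+g$ using $\tilde O(n\sqrt{\bar LR^2/\varepsilon}+n^{3/2})$ partial derivatives, where $R$ bounds the initial distance to a solution. This is optimal up to logarithms for $\bar LR^2/n^2\le\varepsilon\le\bar LR^2/n$. For arbitrary affine constraints the additive term is only $\tilde O(n)$. The result extends to quasi-self-concordant $f$.

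**Keywords** Coordinate gradient descent · Composite functions · Self-concordant barriers · Oracle complexity

**Mathematics Subject Classification** 90C25 · 90C51 · 68Q25

## 1 Introduction

Consider minimizing $f+g$ over $\mathbb R^n$, where $f$ is smooth and convex with coordinate Lipschitz constants $L_1,\dots,L_n$ of average $\bar L$. When $g$ is separable, accelerated coordinate methods need about $n\sqrt{\bar LR^2/\varepsilon}$ partial derivatives [2, 13, 20]. FISTA [6] needs $n\sqrt{LR^2/\varepsilon}$, where the global constant $L$ may be as large as $n\bar L$. This saving of up to $\sqrt n$ is the main theoretical reason to use coordinate methods.

Aberdam and Beck [1] extended accelerated coordinate descent to quadratic $f$, with Hessian $M$, and non-separable $g$ by running it on the forward–backward envelope. They proved an $O(1/k^{1.5})$ rate. Their bound involves the coordinate constants of the envelope, which can be of order $\lambda_{\max}(M)$ even when the diagonal of $M$ is small. It therefore leaves open whether the saving itself survives without separability.

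We study this question when $f$ can be accessed only through its partial derivatives. The saving does survive, after an initial phase of about $\sqrt n$ passes over the coordinates.

**Main contributions**

- For quadratic $f$ and arbitrary $g$, we obtain an $\varepsilon$-solution from
$$\tilde O\Big(n\sqrt{\bar LR^2/\varepsilon}+n\sqrt\nu\Big)$$
partial derivatives (Theorem 4.2). Here $\nu$ is the parameter of a self-concordant barrier associated with $g$. One can always take $\nu=O(n)$, and $\nu=O(1)$ for affine sets. Thus the error after $k$ partial derivatives is $\tilde O(n^2\bar LR^2/k^2)$ once $k$ exceeds $\tilde O(n^{3/2})$. The theorem also covers quasi-self-concordant functions, such as the logistic loss.
- We show that, when both terms are quadratic, variance-reduced proximal coordinate descent converges with a step size of order $1/\sum_iL_i$, however the regularizer couples the variables (Theorem 4.1). The proof tracks the second-moment matrix of the error in the semidefinite order.
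- We give an inertial interior method whose number of Newton steps is the *sum* of the interior-point count $\sqrt\nu$ and the accelerated count $\sqrt{\bar LR^2/\varepsilon}$. Nesting an interior-point method in a proximal acceleration scheme [17] gives their product.

These are bounds on the number of queries to $f$. Computations involving only $g$ are not counted, and they are heavier than a proximal step.

**Related Work** SEGA [16] and its accelerated relative ASVRCD [15] use partial derivatives and allow non-separable $g$. Their bounds improve when the domain of $g$ has low dimension, but in general they match those of the corresponding full-gradient methods. Chorobura and Necoara treat twice differentiable non-separable terms [9], and apply coordinate descent to several envelopes [10]. Trace-dependent bounds are also known for unconstrained zeroth-order optimization [21].

If computations with $g$ are free, there are two further baselines. Cutting-plane methods use $\tilde O(n^2)$ partial derivatives. For quadratic $f$, one can also spend $r$ gradients on a Nyström approximation [14], leaving a residual Hessian of norm $O(n\bar L/r)$, and then run FISTA. The best $r$ gives $\tilde O(n(n\bar LR^2/\varepsilon)^{1/3})$ partial derivatives. For quadratic $f$ and $\varepsilon=\bar LR^2/n$, the worst-case counts compare as follows, up to logarithms.

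| FISTA, ASVRCD | Cutting planes | Nyström + FISTA | Theorem 4.2 | Lower bound, even for $g=0$ |
|---|---|---|---|---|
| $n^2$ | $n^2$ | $n^{5/3}$ | $n^{3/2}$ | $n^{3/2}$ |

Several of our tools are borrowed. The gradient estimator is that of [15]. Second-moment recursions are familiar from stochastic least squares [11]. The outer iteration combines Bregman proximal steps [8] with Hessian-driven damping [3, 4]. Halving a barrier weight between runs of Newton's method is a classical interior-point device.

## 2 Problem Formulation

We consider the model
$$\text{(P)}\qquad F^*=\min_{x\in\mathbb R^n}\{F(x)\equiv f(x)+g(x)\}$$
under the following standing assumption.

**Assumption 1**

(A) $f:\mathbb R^n\to\mathbb R$ is convex and $C^3$, and $(\nabla^2f(x))_{ii}\le L_i$ for all $x$ and $i$, where $L_i>0$. We write $\bar L=\frac1n\sum_iL_i$.

(B) For some $H\ge0$ and all $x,v$,
$$|\nabla^3f(x)[v,v,v]|\le H\|v\|\big(v^T\nabla^2f(x)v+\bar L\|v\|^2\big).$$

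(C) $g:\mathbb R^n\to(-\infty,\infty]$ is proper, closed and convex, and (P) has a solution $x^*$ with $\|x^*-x^0\|\le R$.

Quadratic functions, the case treated in [1], satisfy (B) with $H=0$. Quasi-self-concordant functions [5] satisfy it too. For example, $\sum_j\log(1+e^{\langle a_j,x\rangle})$ does so with $H=\max_j\|a_j\|$.

The algorithm knows $g$, $x^0$, $R$, $H$ and the $L_i$. A *query* returns one partial derivative $\partial_if(x)$, and nothing else about $f$ is available. In particular, no matrix bound on its Hessian is given beyond the following consequence of (A):
$$\nabla^2f(x)\preceq\operatorname{tr}(\nabla^2f(x))\,I\preceq n\bar L\,I.\tag{2.1}$$

### 2.1 Notations

The Euclidean norm is $\|\cdot\|$, the $i$th unit vector is $e_i$, and $\|v\|_Q=(v^TQv)^{1/2}$. For a differentiable convex $\varphi$, the Bregman distance is
$$D_\varphi(v,z)=\varphi(v)-\varphi(z)-\langle\nabla\varphi(z),v-z\rangle.$$
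When $\nabla^2\varphi(z)\succ0$, the local norm and the Newton decrement are
$$\|v\|_{\varphi,z}=\|v\|_{\nabla^2\varphi(z)},\qquad\lambda_\varphi(z)=\|\nabla\varphi(z)\|_{\nabla^2\varphi(z)^{-1}}.$$
The notation $\tilde O$ hides fixed powers of the logarithms of $n$, $\nu$, $1+HR$, $n\bar LR^2/\varepsilon$ and $1/\delta$, where $\delta$ is the failure probability.

## 3 The Barrier Reformulation

We first move $g$ into a bounded feasible set. Compute $a=\nabla f(x^0)$ with $n$ queries. Let $t_0$ be the minimum of $g(x)+\langle a,x\rangle$ over $\|x-x^0\|\le R$, and define
$$Z=\{(x,t):\|x-x^0\|\le R,\ \ g(x)+\langle a,x\rangle\le t\le t_0+n\bar LR^2\},$$
$$h(x,t)=f(x)-\langle a,x\rangle+t.$$

The set $Z$ is compact and convex, and $F(x)\le h(x,t)$ on it. By (2.1), the function $f-\langle a,\cdot\rangle$ varies by at most $n\bar LR^2/2$ on the ball. Optimality of $x^*$ therefore gives $g(x^*)+\langle a,x^*\rangle\le t_0+n\bar LR^2/2$. Hence $h^*\equiv\min_Zh=F^*$.

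Choosing coordinates on the affine hull of $Z$, we regard $Z$ as a convex body in $\mathbb R^d$ with $1\le d\le n+1$. Then $x=\bar x+Bz$ for a known vector $\bar x$ and matrix $B$, and $h(z)$ is $f(\bar x+Bz)$ plus a known affine function. Write
$$|v|=\|Bv\|,\qquad(v,v')=\langle Bv,Bv'\rangle.$$
With $\rho=2R$ and $\Delta_0=2n\bar LR^2$, all $z,z'\in Z$ satisfy
$$|z-z'|\le\rho,\qquad F(\bar x+Bz)-F^*\le h(z)-h^*\le\Delta_0.\tag{3.1}$$

**Definition 3.1** ([19]) A convex $C^3$ function $\varphi$ on $\operatorname{int}Z$ is *self-concordant* if it tends to $\infty$ at the boundary and
$$|\nabla^3\varphi(z)[v,v,v]|\le2\big(v^T\nabla^2\varphi(z)v\big)^{3/2}\quad\text{for all }z,v.$$
Its Hessian is then positive definite, because $Z$ is bounded. It is a *$\nu$-barrier*, $\nu\ge1$, if in addition $\lambda_\varphi(z)^2\le\nu$ for all $z$.

We use the following known facts. Parts (i)–(iii) are weakened forms of results in [18, Sect. 4.1].

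**Theorem 3.1** *Let $\varphi$ be self-concordant and let $z\in\operatorname{int}Z$.*

*(i) $\|v-z\|_{\varphi,z}\le1+2D_\varphi(v,z)$ for all $v\in\operatorname{int}Z$.*

*(ii) If $\|v-z\|_{\varphi,z}\le\frac12$, then $v\in\operatorname{int}Z$ and $D_\varphi(v,z)\le\|v-z\|_{\varphi,z}^2$.*

*(iii) If $\lambda_\varphi(z)\le\frac12$, then $\varphi(z)-\min\varphi\le\lambda_\varphi(z)^2$.*

*(iv) [19, Sect. 2.3] If $\varphi$ is a $\nu$-barrier, $v\in Z$ and $\eta\in(0,1]$, then $\varphi(\eta z+(1-\eta)v)\le\varphi(z)+\nu\log(1/\eta)$.*

*(v) [7, 19] Every convex body in $\mathbb R^d$ has a $\nu$-barrier with $\nu=O(d)$.*

From now on, $\psi$ is a fixed $\nu$-barrier for $Z$, and $D=D_\psi$.

## 4 Coordinate Descent Methods

We first show that a Newton system can be solved with $\tilde O(n)$ queries, provided its known part has curvature at least $\bar L$. We then construct a method that needs few such systems.

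### 4.1 A Coordinate Gradient Method for Coupled Quadratic Problems

Let $M\succeq0$ be an unknown $n\times n$ matrix with $M_{ii}\le L_i$. Let $A\succ0$ be a known $d\times d$ matrix with $A\succeq\bar LB^TB$. We wish to solve
$$Qw=r,\qquad Q=A+B^TMB,$$
by reading single entries of products $Mv$. No sparsity or upper bound is assumed for $A$.

> **Algorithm 1: Large-Step Variance-Reduced Coordinate Descent**
>
> **Initialization:** $w=0$, $P=(A+12n\bar LB^TB)^{-1}$, $p_i=L_i/(n\bar L)$, and a number of epochs $m$.
>
> **General Step:** In each epoch, set $\bar w=w$ and compute all entries of $MB\bar w$. Then repeat $26n$ times:
>
> 1. Draw $i$ with probability $p_i$.
> 2. Set $v=MB\bar w+p_i^{-1}(MBw-MB\bar w)_i\,e_i$.
> 3. Set $w\leftarrow w-P(Aw+B^Tv-r)$.

For $B=I$, step 3 is a proximal step of length $1/(12n\bar L)$. The general analysis of [15, 16] requires a length of order $1/(n\lambda_{\max}(M))$ under uniform sampling.

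**Theorem 4.1** *Algorithm 1 reads $27nm$ entries, and its output satisfies*
$$\mathbb E\|w-Q^{-1}r\|_Q^2\le d\,2^{-m}\|Q^{-1}r\|_Q^2.$$

*Proof* Since $M\preceq n\bar LI$ and $\bar LB^TB\preceq A\preceq Q$, we have
$$Q\preceq P^{-1}\preceq13nQ,\qquad12n\bar L\,PB^TBP\preceq P.\tag{4.1}$$
Moreover, $B^TMB\preceq Q$ implies $M^{1/2}BQ^{-1}B^TM^{1/2}\preceq I$. Therefore
$$e_i^TMBQ^{-1}B^TMe_i\le M_{ii}\le L_i.\tag{4.2}$$

Let $\zeta=w-Q^{-1}r$, $\bar\zeta=\bar w-Q^{-1}r$ and $\xi=v-MBw$. One step gives
$$\zeta^+=(I-PQ)\zeta-PB^T\xi.$$
Conditionally on the past, $\xi$ has mean zero. Its covariance is bounded above by the diagonal matrix with entries $p_i^{-1}(MB(\zeta-\bar\zeta))_i^2$.

Suppose that the unconditional second moments satisfy
$$\mathbb E\,\bar\zeta\bar\zeta^T\preceq\bar\tau Q^{-1},\qquad\mathbb E\,\zeta\zeta^T\preceq\tau Q^{-1},\qquad\tau\ge\bar\tau/2.$$
By (4.2),
$$\mathbb E\,(MB(\zeta-\bar\zeta))_i^2\le2(\tau+\bar\tau)L_i\le6\tau L_i,$$
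so $\mathbb E\,\xi\xi^T\preceq6\tau n\bar LI$. The cross terms between $\zeta$ and $\xi$ vanish in expectation. Using (4.1),
$$\begin{aligned}
\mathbb E\,\zeta^+(\zeta^+)^T&\preceq\tau(Q^{-1}-2P+PQP)+6\tau n\bar L\,PB^TBP\\
&\preceq\tau\big(Q^{-1}-\tfrac12P\big)\preceq\Big(1-\frac1{26n}\Big)\tau Q^{-1}.
\end{aligned}$$
Thus the hypothesis persists with $\tau$ replaced by $\max\{\bar\tau/2,(1-\frac1{26n})\tau\}$. An epoch that starts with $\tau=\bar\tau$ ends with $\tau=\bar\tau/2$.

Initially, $\zeta\zeta^T\preceq\|Q^{-1}r\|_Q^2\,Q^{-1}$ by the Cauchy–Schwarz inequality. After $m$ epochs,
$$\mathbb E\,\zeta\zeta^T\preceq2^{-m}\|Q^{-1}r\|_Q^2\,Q^{-1}.$$
Multiplying by $Q$ and taking the trace completes the proof. □

**Remark 4.1** (Access to the Hessian) We apply Algorithm 1 with $M=\nabla^2f(x)$, at a point where $\nabla f(x)$ has already been computed. For quadratic $f$, the entry $(Mv)_i=\partial_if(x+v)-\partial_if(x)$ costs one query.

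In general, (B) and (2.1) make $\nabla^2f$ Lipschitz with constant $2Hn\bar L$. One difference quotient then gives $(Mv)_i$ to any prescribed accuracy. For a fixed index sequence, these errors pass through a finite linear recursion whose coefficients are bounded in terms of known data. We also have the known lower bound $\|Q^{-1}r\|_Q\ge\|r\|_P$. Hence the increments can be chosen so that the output changes by at most $\|Q^{-1}r\|_Q/20$ in the $Q$-norm.

By Markov's inequality, for any $\delta'\in(0,1)$, we conclude that $O(n\log(2d/\delta'))$ queries give
$$\|w-Q^{-1}r\|_Q\le\tfrac1{10}\|Q^{-1}r\|_Q\tag{4.3}$$
with probability at least $1-\delta'$.

### 4.2 Accelerated Coordinate Gradient Descent for Solving (P)

Our subproblems have the form
$$\varphi_\omega(z)=\frac1\omega\Big[h(z)+\frac\Lambda2|z-y|^2\Big]+D(z,\bar z),\qquad\Lambda\ge\max\{\bar L,H^2\omega\}.\tag{4.4}$$
Let $q$ denote the function in brackets. By (B),
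$$|\nabla^3q[v,v,v]|\le H|v|\;v^T\nabla^2q\,v\le H\Lambda^{-1/2}\big(v^T\nabla^2q\,v\big)^{3/2}.$$
So $q/\omega$ satisfies the inequality in Definition 3.1, and the sum $\varphi_\omega$ is self-concordant. Furthermore,
$$\omega\nabla^2\varphi_\omega(z)=A+B^TMB,\qquad A=\omega\nabla^2\psi(z)+\Lambda B^TB,\quad M=\nabla^2f(\bar x+Bz).$$
This is a matrix of the kind treated in Sect. 4.1.

> **Algorithm 2: Newton$(\varphi_\omega,z,\gamma)$**
>
> **General Step:**
>
> 1. Compute $r=-\omega\nabla\varphi_\omega(z)$ with $n$ queries.
> 2. Obtain $w$ from Algorithm 1 with $Q=\omega\nabla^2\varphi_\omega(z)$, and set $\tilde\lambda=(\langle r,w\rangle/\omega)^{1/2}$.
> 3. If $\tilde\lambda\le\gamma/2$, return $z$. Otherwise set $z\leftarrow z+w/(3+3\tilde\lambda)$ and repeat.

The next lemma is a routine inexact version of the damped Newton analysis. It is proved in Appendix A.

**Lemma 4.1** *Let $\gamma\in(0,\frac12]$, and suppose that every call of Algorithm 1 satisfies (4.3). Started from $z\in\operatorname{int}Z$, Algorithm 2 stops after $O(\varphi_\omega(z)-\min\varphi_\omega+\log(1/\gamma))$ steps. Its output $z^+$ satisfies $\lambda_{\varphi_\omega}(z^+)\le\gamma$ and $\varphi_\omega(z^+)\le\min\varphi_\omega+1$.*

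The main method is an inertial proximal iteration damped by the Bregman distance of the barrier. The damping slows the iterates near the boundary. As a result, consecutive iterates are close on average in the geometry of the barrier, and each subproblem takes few Newton steps.

> **Algorithm 3: Barrier-Damped Accelerated Coordinate Gradient Descent**
>
> **Initialization:** $J=\lceil\log_2(\Delta_0/\varepsilon)\rceil$ and $z=z_c\equiv\operatorname{argmin}\psi$.
>
> **General Step:** For each stage $j=0,\dots,J-1$:
>
> 1. Set $\Delta=2^{-j}\Delta_0$. Let $K=K_j$ be the smallest power of two with $K\ge\max\{\sqrt\nu,\ H\rho,\ \sqrt{\bar L\rho^2/\Delta}\}$.
> 2. Set $\Lambda=K^2\Delta/\rho^2$, $N=40JK$, $\gamma=1/(3nK^2N^2)$ and $z^{-1}=z^0=z$.
> 3. For $k=0,\dots,N-1$:
>    - (a) Define $\varphi_\omega$ by (4.4) with $\bar z=z^k$ and $y=z^k+(1-\frac1K)(z^k-z^{k-1})$.
>    - (b) Starting from $z=z^k$, set $z\leftarrow\text{Newton}(\varphi_\omega,z,\gamma)$ for $\omega=\Delta,\Delta/2,\dots,\Delta/K$ in turn.
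>    - (c) Set $z^{k+1}=z$.
>
> **Output:** $\bar x+Bz$.

The choice of $K$ ensures $\Lambda\ge\max\{\bar L,H^2\Delta\}$, as (4.4) requires. The following lemma analyzes one stage.

**Lemma 4.2** *Consider a stage in which every call of Algorithm 1 satisfies (4.3). Suppose that $h(z^0)-h^*\le\Delta$, and that some $u\in\operatorname{int}Z$ satisfies*
$$h(u)-h^*\le\frac{K\Delta}N,\qquad D(u,z^0)+12K^2\le\frac{KN}2.\tag{4.5}$$
*Then:*

*(i) the stage takes $O(N\log(2K)\log(1/\gamma))$ Newton steps;*

*(ii) $D(u,z^N)\le D(u,z^0)+9K^2$;*

*(iii) $h(z^N)-h^*\le\Delta/2$.*

*Proof* Put $\theta=\Delta/K$, $\beta=1-1/K$ and $s^k=z^k-z^{k-1}$.

*A one-step inequality.* Fix $k$ and $v\in\operatorname{int}Z$. By (2.1), (3.1) and $\Lambda\ge\bar L$,
$$\theta D_{\varphi_\theta}(v,z^{k+1})\le\tfrac12(n\bar L+\Lambda)\rho^2+\theta D(v,z^{k+1})\le nK^2\Delta+\theta D(v,z^{k+1}).$$
Since $\lambda_{\varphi_\theta}(z^{k+1})\le\gamma$, Theorem 3.1(i) gives
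$$\theta\langle\nabla\varphi_\theta(z^{k+1}),z^{k+1}-v\rangle\le\gamma\theta\big(1+2D_{\varphi_\theta}(v,z^{k+1})\big)\le\frac{\Delta+\theta D(v,z^{k+1})}{N^2}.$$
Expand the gradient, and use the convexity of $h$ and the three-point identity for $D$. This yields
$$\begin{aligned}
&h(z^{k+1})-h(v)+\Lambda\,(s^{k+1}-\beta s^k,\,z^{k+1}-v)\\
&\quad+\theta\big[D(v,z^{k+1})+D(z^{k+1},z^k)-D(v,z^k)\big]\le\frac{\Delta+\theta D(v,z^{k+1})}{N^2}.
\end{aligned}\tag{4.6}$$

*Energy dissipation.* Let $W_k=h(z^k)-h^*+\frac\Lambda2|s^k|^2$, so that $W_0\le\Delta$. Take $v=z^k$ in (4.6) and use
$$(s^{k+1}-\beta s^k,s^{k+1})\ge\tfrac12|s^{k+1}|^2-\tfrac12|s^k|^2+\tfrac1{2K}|s^{k+1}|^2.$$
We obtain
$$W_{k+1}+\frac\Lambda{2K}|s^{k+1}|^2+\theta D(z^{k+1},z^k)\le W_k+\frac\Delta{N^2}.\tag{4.7}$$
Summing over $k$ gives
$$\max_{k\le N}W_k\le2\Delta,\qquad\Lambda\sum_{k=1}^N|s^k|^2\le4K\Delta,\qquad\sum_{k=0}^{N-1}D(z^{k+1},z^k)\le2K.\tag{4.8}$$

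*Proof of (i).* Fix $k$. The first call in step 3(b) has initial gap
$$\varphi_\Delta(z^k)-\min\varphi_\Delta\le W_k/\Delta\le2.$$
Let $z'$ and $z''$ be the outputs for two consecutive weights $\omega$ and $\omega/2$. Note that $\varphi_{\omega/2}=2\varphi_\omega-D(\cdot,z^k)$. By Lemma 4.1, the initial gap of the call with weight $\omega/2$ is
$$\begin{aligned}
\varphi_{\omega/2}(z')-\min\varphi_{\omega/2}&\le1+2\big[\varphi_\omega(z')-\varphi_\omega(z'')\big]+D(z'',z^k)-D(z',z^k)\\
&\le3+D(z'',z^k)-D(z',z^k).
\end{aligned}$$
These bounds telescope, so the initial gaps in iteration $k$ sum to at most $2+3\log_2K+D(z^{k+1},z^k)$. Lemma 4.1 and the last bound in (4.8) prove (i).

*Proof of (ii).* Let $a_k=(s^k,z^k-u)$, so that $a_0=0$. For $1\le l\le N$,
$$\sum_{k=0}^{l-1}(s^{k+1}-\beta s^k,z^{k+1}-u)=a_l+\frac1K\sum_{k=1}^{l-1}a_k-\beta\sum_{k=1}^{l-1}(s^k,s^{k+1}).$$
We bound the three terms on the right separately.

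- By (4.8), $|s^l|\le2\rho/K$. Hence $\Lambda a_l\ge-2K\Delta$.
- We have $2a_k\ge|z^k-u|^2-|z^{k-1}-u|^2$. Hence $\frac\Lambda K\sum_ka_k\ge-\frac{\Lambda\rho^2}{2K}=-\frac12K\Delta$.
- By (4.8), $\Lambda\sum_k|(s^k,s^{k+1})|\le4K\Delta$.

Write $D_k=D(u,z^k)$ and $D_{\max}=\max_{1\le k\le N}D_k$. Sum (4.6) with $v=u$ over $k<l$. Using the three bounds above, the first condition in (4.5), $\Delta/N\le K\Delta/2$ and $K\Delta=\theta K^2$, we get
$$\sum_{k=1}^l\big(h(z^k)-h^*\big)+\theta D_l\le\theta\Big(D_0+8K^2+\frac{D_{\max}}N\Big).\tag{4.9}$$
Maximizing over $l$ and using (4.5) gives $(1-1/N)D_{\max}\le KN/2$. Therefore $D_{\max}/N\le K\le K^2$. The right-hand side of (4.9) is thus at most $\theta(D_0+9K^2)$, which proves (ii).

*Proof of (iii).* By (4.8) and (4.9), $\sum_{k=1}^NW_k\le\theta(D_0+11K^2)$. By (4.7), $W_N\le W_k+\Delta/N$ for each $k\le N$. Hence
$$NW_N\le\theta(D_0+11K^2)+\Delta\le\theta(D_0+12K^2)\le\frac{\theta KN}2=\frac{N\Delta}2.\qquad\square$$

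We can now prove the main result.

**Theorem 4.2** *Suppose that Assumption 1 holds, and let $0<\varepsilon\le n\bar LR^2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 3 returns a point $x$ with $F(x)-F^*\le\varepsilon$, using*
$$\tilde O\left(n\sqrt{\frac{\bar LR^2}\varepsilon}+n\sqrt\nu+nHR\right)$$
*partial derivatives of $f$. In particular, for quadratic $f$ and every proper closed convex $g$, it suffices to use $\tilde O(n\sqrt{\bar LR^2/\varepsilon}+n^{3/2})$ partial derivatives.*

*Proof* Suppose first that every call of Algorithm 1 satisfies (4.3). Let $z^*$ minimize $h$ over $Z$, and set
$$u=\eta z_c+(1-\eta)z^*,\qquad\eta=\frac{2^{-J}}{40J}.$$
By convexity and (3.1), in every stage
$$h(u)-h^*\le\eta\Delta_0\le\frac\Delta{40J}=\frac{K\Delta}N.$$
Since $\nabla\psi(z_c)=0$, Theorem 3.1(iv) gives
$$D(u,z_c)\le\nu\log(1/\eta)\le5J\nu\le5JK_0^2.$$

We claim that stage $j$ starts at a point with
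$$h(z^0)-h^*\le2^{-j}\Delta_0,\qquad D(u,z^0)\le(5J+9j)K_j^2.$$
This holds for $j=0$. If it holds for some $j\le J-1$, then
$$D(u,z^0)+12K_j^2\le(14J+3)K_j^2\le20JK_j^2=K_jN/2.$$
So Lemma 4.2 applies. Since the $K_j$ are nondecreasing, the claim passes to the next stage. The last stage ends with $h(z)-h^*\le2^{-J}\Delta_0\le\varepsilon$, and (3.1) gives $F(x)-F^*\le\varepsilon$.

The number of iterations of step 3, over all stages, is
$$40J\sum_{j<J}K_j=O\Big(J\sqrt{\bar LR^2/\varepsilon}+J^2(\sqrt\nu+HR)\Big).$$
By Lemma 4.2(i), the number of Newton steps is at most a deterministic quantity
$$T=\tilde O\big(\sqrt{\bar LR^2/\varepsilon}+\sqrt\nu+HR\big).$$

Now run each call of Algorithm 1 with fresh randomness and failure probability $\delta'=\delta/T$. Abort if a step is undefined or more than $T$ Newton steps are attempted. By Remark 4.1 and a union bound, all calls satisfy (4.3) with probability at least $1-\delta$, and each Newton step uses $O(n\log(2dT/\delta))$ queries. The last assertion follows by taking $H=0$ and applying Theorem 3.1(v). □

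### 4.3 Optimality and Variants

**Remark 4.2** (Optimality) Dorn et al. [12] show that randomized minimization of $L$-smooth convex quadratics requires $n\min\{n,\sqrt{LR^2/\varepsilon}\}$ exact function values, up to logarithmic factors. Such functions satisfy (A) with $L_i=L$, and two values of a quadratic determine a partial derivative. The lower bound therefore applies to our model, already for $g=0$.

For quadratic $f$ and arbitrary $g$, the worst-case query complexity in terms of $\bar L$ is consequently
$$\tilde\Theta\big(n\sqrt{\bar LR^2/\varepsilon}\big)\qquad\text{for }\ \bar LR^2/n^2\le\varepsilon\le\bar LR^2/n.$$
For smaller $\varepsilon$ it is $\tilde\Theta(n^2)$, since $O(n^2)$ queries determine $\nabla f$. Thus, for all $\varepsilon\le\bar LR^2/n$, non-separable and unconstrained problems have the same complexity up to logarithms.

**Remark 4.3** (Weighted distances) For quadratic $f$, the change of variables $x_i\mapsto\sqrt{L_i}\,x_i$ replaces $\bar LR^2$ by any known upper bound on $\sum_iL_i(x_i^*-x_i^0)^2$. After the initial phase we therefore recover, up to logarithms, the rate that [1, Theorem 4.1] gives for *smooth unconstrained* problems, with the coordinate constants of $f$ alone.

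**Remark 4.4** (Strong convexity) If $F$ is $\mu$-strongly convex, accuracy $\mu R^2/8$ halves the distance bound $R$. Restarting gives linear convergence, at a cost of $\tilde O(n\sqrt{\bar L/\mu}+n\sqrt\nu+nHR)$ queries per halving.

## 5 Examples

Take $R>\|x^*-x^0\|$. A barrier for $Z$ is obtained from one for the set $\{g(x)+\langle a,x\rangle\le t\}$ by adding
$$-\log(R^2-\|x-x^0\|^2)-\log(t_0+n\bar LR^2-t).$$
This increases the parameter by two. The models considered in [1] all have explicit barriers.

1. *Affine sets.* For the indicator of $\{x:Cx=c\}$, we have $\nu=3$, whatever the number of equations. For quadratic $f$, the complexity is $\tilde O(n+n\sqrt{\bar LR^2/\varepsilon})$ at every accuracy.
2. *Euclidean balls and the Euclidean norm.* Here $\nu\le4$, and the same bound holds.
3. *A hyperplane intersected with a box.* This covers portfolio optimization and the dual support vector machine problem. The logarithmic barrier gives $\nu\le2n+3$.
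4. *The $\ell_1$-ball and $\ell_1$ total variation on a grid.* These are described by $O(n)$ linear inequalities in $O(n)$ bounded auxiliary variables. Section 4 uses only (3.1) and the form of $h$, so it applies to the lifted body, with $\nu=O(n)$.

With dense linear algebra, these examples take $O(n^3)$ arithmetic operations to set up each Newton step and $O(n^2)$ per query. For a general $g$, evaluating the barrier of Theorem 3.1(v) may itself be expensive.

## 6 Conclusions

For quadratic $f$, an arbitrary non-separable convex term adds at most $\tilde O(n^{3/2})$ partial derivatives to the accelerated coordinate bound $\tilde O(n\sqrt{\bar LR^2/\varepsilon})$. Together with the known lower bound, this determines the query complexity up to logarithms for all $\varepsilon\le\bar LR^2/n$.

We have not shown that the additive term is the best possible. For unequal $L_i$, we also do not obtain the sharper dependence on $\sum_i\sqrt{L_i}$ known for unconstrained problems [2, 20]. It remains to be seen whether condition (B) can be removed, and whether the barrier computations can be replaced by proximal steps.

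## Appendix A: Proof of Lemma 4.1

Write $\varphi=\varphi_\omega$ and $\lambda=\lambda_\varphi(z)$, and let $w^*=Q^{-1}r$ be the exact Newton direction. Then $\|w^*\|_{\varphi,z}=\lambda$, and (4.3) reads $\|w-w^*\|_{\varphi,z}\le\lambda/10$. Since
$$\tilde\lambda^2=-\langle\nabla\varphi(z),w\rangle=(w^*)^T\nabla^2\varphi(z)w,$$
we obtain
$$0.9\lambda^2\le\tilde\lambda^2\le1.1\lambda^2,\qquad\|w\|_{\varphi,z}^2\le1.21\lambda^2\le1.35\tilde\lambda^2.$$
If the algorithm stops, then $\lambda\le\gamma$, and Theorem 3.1(iii) bounds the gap by $\gamma^2\le1$.

Otherwise, let $t=1/(3+3\tilde\lambda)$. Then $\|tw\|_{\varphi,z}\le\frac12$. By Theorem 3.1(ii), the new point is interior and
$$\varphi(z)-\varphi(z+tw)\ge t\tilde\lambda^2-1.35\,t^2\tilde\lambda^2\ge\frac{\tilde\lambda^2}{6(1+\tilde\lambda)}.\tag{A.1}$$

A step with $\lambda>\frac12$ therefore lowers $\varphi$ by at least an absolute constant. The number of such steps is at most a constant times the initial gap.

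At a step with $\lambda\le\frac12$, the gap is at most $\lambda^2\le\frac14$ by Theorem 3.1(iii), and (A.1) removes at least $1/11$ of it. Also, by (A.1), every non-terminal step lowers $\varphi$ by at least $\gamma^2/30$, so the algorithm stops once the gap is below that value. Hence there are $O(\log(1/\gamma))$ steps with $\lambda\le\frac12$. □
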